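# SHRINKAGE EFFICIENCY BOUNDS FOR ARBITRARY COVARIANCE AND QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

Hansen (2015, *Econometric Theory* 31, 860–879) found the lowest risk in a class of orthogonally invariant minimax estimators of a normal mean, with identity covariance and unweighted loss. We study all minimax estimators in dimension $p\ge3$, for any known positive definite covariance and any positive definite quadratic loss. We determine, up to absolute constants, the largest risk reduction they can achieve at a point or on average under any normal weight. It is an elliptic integral $\kappa$, which generalizes the James–Stein saving $p-2$, times two explicit factors that can be large only if the weight is concentrated. Among estimators whose risk reduction has a nonnegative unbiased estimate, the largest reduction lies between $\kappa$ and $4\kappa$, and both constants are sharp. We also construct an admissible minimax estimator whose average reduction is at least $\kappa$.

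## 1. INTRODUCTION

Suppose that $X\sim \mathrm N(\theta,\Sigma)$ in $\mathbb R^p$, where $p\ge3$ and $\Sigma$ is known and positive definite. For a positive definite matrix $W$, the risk of an estimator $\delta$ is $R(\theta,\delta)=\mathrm E_\theta(\delta-\theta)'W(\delta-\theta)$. The estimator $X$ has constant risk $\operatorname{tr}(W\Sigma)$, which is the minimax value. We call

$$F_\delta(\theta)=\operatorname{tr}(W\Sigma)-R(\theta,\delta)$$

the *gain* of $\delta$, so that $\delta$ is minimax exactly when $F_\delta\ge0$ everywhere.

How large can the gain of a minimax estimator be? For a positive semidefinite matrix $\Gamma$, define

$$G(\Gamma)=\sup\left\{\int F_\delta\,d\mathrm N(0,\Gamma):\ \delta\text{ is minimax}\right\}. \tag{1}$$

Then $\operatorname{tr}(W\Sigma)-G(\Gamma)$ is the efficiency bound for average risk. The choice $\Gamma=0$ gives the bound at a single point. By translation, the center of the weight is immaterial.

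Hansen (2015), building on Magnus (2002), computed an efficiency bound at each value of $\|\theta\|$ when $\Sigma=W=I_p$. His estimators are orthogonally invariant and satisfy the sufficient conditions for minimaxity of Efron and Morris (1976). In applications, however, $\Sigma$ is set by the design and $W$ by the purpose of the analysis. Invariance then no longer reduces the problem to one variable.

Let $d_1\ge\dots\ge d_p>0$ be the eigenvalues of $\Sigma W\Sigma(\Sigma+\Gamma)^{-1}$, and put

$$B=d_1+\dots+d_p,\qquad T=d_3+\dots+d_p .$$

The Bayes rule for $\mathrm N(0,\Gamma)$ has average gain $B$, but it is not minimax. Minimax rules that shrink all coordinates by a common factor are available when $\operatorname{tr}(W\Sigma)$ exceeds twice the largest eigenvalue of $W\Sigma$ (Bock, 1975; Brown, 1975; see Hansen, 2016, for an asymptotic version). Hudson (1974) and Berger (1976) found minimax rules that need no such condition. Berger (1982) posed the problem of selecting a minimax rule to suit a normal prior, and Tan (2015) developed it further. Their estimators are guaranteed an average gain of order $T$.

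Problem (1) is also a restricted Bayes problem in the sense of Hodges and Lehmann (1952). Related versions are studied by Bickel (1983), Chen (1988), and Koenker and Gu (2026). To our knowledge, this literature does not determine the order of $G$ between $T$ and $B$, and the ratio $B/T$ can be arbitrarily large.

We show that the answer is governed by

$$\kappa=2\left(\int_0^\infty\prod_{j=1}^p(1+td_j)^{-1/2}\,dt\right)^{-1}. \tag{2}$$

Theorem 1 gives an admissible minimax estimator with average gain at least $\kappa$. Theorem 2 shows that no estimator whose gain has a nonnegative unbiased estimate can exceed $4\kappa$. When $\Gamma\succeq\Sigma$, no minimax estimator at all can exceed $8\kappa$.

Our main result, Theorem 3, determines $G(\Gamma)$ for every $\Gamma$, up to constants that do not depend on $p$, $\Sigma$, $W$, or $\Gamma$. The three matrices need not commute. At a point, it reads

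$$G(0)\asymp\kappa\sqrt{\log\left(e+\frac{d_1}{\kappa}\right)\log\left(e+\frac{d_1d_2}{\kappa^2}\right)}. \tag{3}$$

The link between shrinkage and potential theory is due to Brown (1971) and Stein (1981). The use of a marginal density with superharmonic square root to obtain a Bayes minimax rule follows Fourdrinier, Strawderman, and Wells (1998). The logarithms in (3) come from different classical tools: the three-lines theorem and the Fejér kernel.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. We write $\varphi_V$ for the $\mathrm N(0,V)$ density, $e_j$ for the $j$th unit vector, and $\bar g(\theta)=\mathrm E_\theta g(X)$.

## 2. RISK

Set $D=\Sigma W\Sigma$ and $V=\Sigma+\Gamma$. Any estimator can be written as $\delta=X-\Sigma h(X)$, and we also denote its gain by $F_h$. If the risk is finite everywhere, expanding the square gives

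$$F_h(\theta)=\mathrm E_\theta\left[2h'D\Sigma^{-1}(X-\theta)-h'Dh\right]=2\operatorname{div}(D\bar h)(\theta)-\mathrm E_\theta[h'Dh]. \tag{4}$$

In particular, the gain is concave in $h$. If $h$ is smooth and both $h$ and its first derivatives grow at most polynomially, the identity of Stein (1981) gives

$$F_h=\bar f,\qquad f=2\operatorname{div}(Dh)-h'Dh. \tag{5}$$

Let $G_U(\Gamma)$ be the supremum in (1) over estimators whose gain equals $\bar f$ for some function $f\ge0$. This class is the general counterpart of Hansen's, since for smooth invariant rules the Efron–Morris conditions express the nonnegativity of $f$ in (5). Clearly $G_U\le G$.

A nonsingular change of variables $X\mapsto HX$, with the loss left unchanged, replaces $\Sigma,\Gamma,D$ by $H\Sigma H',H\Gamma H',HDH'$. We may therefore choose *canonical coordinates*, in which

$$V=I_p,\qquad D=\operatorname{diag}(d_1,\dots,d_p).$$

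The next lemma is a form of the Bayes risk identity of Brown (1971). Define

$$\mathcal I(m)=\int\frac{\nabla m'D\nabla m}{m}\,dx,\qquad \mathcal E(v)=\int\nabla v'D\nabla v\,dx .$$

**LEMMA 1.** *If $X-\Sigma h(X)$ is minimax, $\nu$ is a nonzero finite measure, and $m=\varphi_\Sigma*\nu$, then*

$$\int F_h\,d\nu=\int\left(-2h'D\nabla m-h'Dh\,m\right)dx\le\mathcal I(m). \tag{6}$$

*Also, $\mathcal I(v^2*\varphi)\le4\mathcal E(v)$ for any normal density $\varphi$ and any smooth $v>0$ with $v$ and $\nabla v$ square integrable.*

**Proof.** Minimaxity and the triangle inequality give $\mathrm E_\theta[h'Dh]\le4\operatorname{tr}(W\Sigma)$. We can therefore integrate (4) and apply Fubini's theorem. Completing the square gives the inequality in (6).

For the last claim, write $\nabla(v^2*\varphi)=2(v\nabla v)*\varphi$. By the Cauchy–Schwarz inequality, the integrand of $\mathcal I(v^2*\varphi)$ is at most $4(\nabla v'D\nabla v)*\varphi$. ∎

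Taking $\nu=\mathrm N(0,\Gamma)$ shows that $G\le B$.

## 3. CAPACITY

Put

$$A(t)=\det(I_p+tDV^{-1})^{-1/2},\qquad J_n=\int_0^nA(t)\,dt,\qquad J=J_\infty ,$$

so that $\kappa=2/J$. The integral $J$ is finite because $p\ge3$.

Up to a dimensional constant, $\kappa$ is the classical Newtonian capacity of the ellipsoid with semiaxes $d_j^{-1/2}$, divided by its volume. We therefore call $\kappa$ the *capacity*. It is increasing in each $d_j$ and homogeneous of degree one. If all $d_j$ equal $d$, then $\kappa=(p-2)d$.

**LEMMA 2.** *The capacity satisfies $T\le\kappa\le B$ and*

$$\kappa\asymp T+\frac{\sqrt{d_1(d_2+T)}}{\log(e+d_2/T)}. \tag{7}$$

The proof is in the Appendix.

The capacity enters our problem through the heat flow of $\rho=\varphi_V^{1/2}$. This function is a constant multiple of $\varphi_{2V}$. Let $\rho_t$ be the same multiple of $\varphi_{2V+2tD}$, and define

$$u_n=\int_0^n\rho_t\,dt,\qquad u=u_\infty,\qquad \Delta_D=\operatorname{div}(D\nabla).$$

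Since $\int\rho^2=1$, direct calculation with normal densities gives

$$\partial_t\rho_t=\Delta_D\rho_t,\qquad \int\rho_s\rho_t\,dx=A\left(\frac{s+t}2\right). \tag{8}$$

In canonical coordinates,

$$\frac{\rho_t(x)}{\rho(x)}=A(t)\exp\left(\frac14\sum_j\frac{td_j}{1+td_j}\,x_j^2\right). \tag{9}$$

These two displays hold in any dimension, for any positive definite $V$ and $D$.

**LEMMA 3.** *For $p\ge3$ and any positive definite $V$ and $D$,*

$$\Delta_Du=-\rho,\qquad u_n\ge J_n\rho,\qquad \int\rho u\,dx=2J,\qquad \mathcal E(u_n)\le2J\quad(n<\infty).$$

**Proof.** The function $\rho_t$ and its first two spatial derivatives are $O(t^{-3/2})$, uniformly in $x$. Integrating the heat equation gives $\Delta_Du_n=\rho_n-\rho$, and the first claim follows in the limit. The second follows from (9), and the third from (8). Finally, $\mathcal E(u_n)=\int u_n(\rho-\rho_n)\le\int u\rho$. ∎

## 4. CAPACITY SHRINKAGE

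Define $\delta^*=X+2\Sigma\nabla\log u(X)$. Explicitly,

$$\delta^*=X-\Sigma\,\frac{\int_0^\infty(V+tD)^{-1}\,\omega_t(X)\,dt}{\int_0^\infty\omega_t(X)\,dt}\,X, \tag{10}$$

where

$$\omega_t(x)=\det(V+tD)^{-1/2}\exp\left(-\tfrac14x'(V+tD)^{-1}x\right).$$

This is a data-weighted average of linear rules, running from the Bayes rule at $t=0$ to $X$ at $t=\infty$. It requires only one-dimensional integration. Note that the exponent contains $1/4$ where a likelihood would have $1/2$.

**THEOREM 1.** *The estimator $\delta^*$ is minimax, and its gain has the positive unbiased estimate $4\rho/u$. It satisfies*

$$\int F_{\delta^*}\,d\mathrm N(0,\Gamma)\ge\kappa .$$

*It is admissible and generalized Bayes for every $p\ge3$, and proper Bayes for $p\ge5$.*

**Proof.** By (10), $h^*=-2\nabla\log u$ grows at most linearly and its derivatives at most quadratically. Formula (5) gives $f=-4\Delta_Du/u=4\rho/u>0$, which proves minimaxity. The marginal density of $X$ is $\rho^2$, so Jensen's inequality yields

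$$\int F_{\delta^*}\,d\mathrm N(0,\Gamma)=4\int\frac\rho u\,\rho^2\,dx\ge\frac4{\int u\rho\,dx}=\kappa .$$

By (8), $\rho_s\rho_t=A((s+t)/2)\,\varphi_{V_{s,t}}$, where

$$V_{s,t}=\left[(2V+2sD)^{-1}+(2V+2tD)^{-1}\right]^{-1}\succeq V\succeq\Sigma .$$

Hence

$$u_n^2=\varphi_\Sigma*\nu_n,\qquad \nu_n=\int_0^n\!\!\int_0^nA\left(\frac{s+t}2\right)\mathrm N(0,V_{s,t}-\Sigma)\,ds\,dt. \tag{11}$$

Thus $\delta^*=X+\Sigma\nabla\log u^2$ is the posterior mean under $\nu_\infty$. This measure has mass $\int_0^\infty tA(t/2)\,dt$, which is finite for $p\ge5$.

For admissibility we use the method of Blyth (1951). Suppose that $F_\delta\ge F_{\delta^*}$ everywhere. For $n\ge1$, Lemmas 1 and 3 give

$$\int(F_\delta-F_{\delta^*})\,d\nu_1\le\int(F_\delta-F_{\delta^*})\,d\nu_n\le8J-4\int\frac{\rho u_n^2}{u}\,dx .$$

The right side tends to zero by monotone convergence. The measure $\nu_1$ has full support, and everywhere finite risk functions are continuous in this model. Therefore $F_\delta=F_{\delta^*}$. ∎

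The threshold $p\ge5$ is the one found by Strawderman (1971) in the spherical case.

For $p=3$ and $0<\epsilon<1$, evaluating (2) gives

$$\kappa(1,1,\epsilon)=\frac{\sqrt{1-\epsilon}}{\operatorname{artanh}\sqrt{1-\epsilon}},\qquad \kappa(1,\epsilon,\epsilon)=\frac{\sqrt{\epsilon(1-\epsilon)}}{\arccos\sqrt\epsilon}. \tag{12}$$

In both cases $T=\epsilon$. Table 1 compares these values with the Berger–Hudson rule $h(x)=D^{-1}x/(x'D^{-1}x)$. Its average gain is $\mathrm E(X'D^{-1}X)^{-1}=1/\kappa(d_1^{-1},d_2^{-1},d_3^{-1})$.

**TABLE 1.** Average gains for $p=3$

| $(d_1,d_2,d_3)$ | Estimator | $\epsilon=10^{-2}$ | $\epsilon=10^{-4}$ | $\epsilon=10^{-6}$ |
|---|---|---|---|---|
| $(1,1,\epsilon)$ | Berger–Hudson | 0.148 | 0.0156 | 0.00157 |
| | $\delta^*$ (lower bound $\kappa$) | 0.332 | 0.189 | 0.132 |
| $(1,\epsilon,\epsilon)$ | Berger–Hudson | 0.0301 | 0.000530 | 0.0000076 |
| | $\delta^*$ (lower bound $\kappa$) | 0.0677 | 0.00641 | 0.000637 |

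For example, take $\Sigma=I_3$, $\Gamma=0$, and $W=\operatorname{diag}(1,1,10^{-6})$. Without the third coordinate, no minimax estimator could improve on $X$. With it, $\delta^*$ lowers the risk at the origin by more than 6%.

## 5. EFFICIENCY BOUNDS

We first show that the guarantee in Theorem 1 is within an explicit factor of the best possible in two broad cases.

**THEOREM 2.**

*(i) For every $\Gamma\succeq0$, we have $\kappa\le G_U(\Gamma)\le4\kappa$. Neither constant can be improved uniformly over $p,\Sigma,W,\Gamma$.*

*(ii) If $\Gamma\succeq\gamma(\Sigma+\Gamma)$ for some $\gamma>0$, then $\kappa\le G(\Gamma)\le4\kappa/\gamma$.*

**Proof.** Theorem 1 gives both lower bounds.

For (i), let $F_\delta=\bar f$ with $f\ge0$. By Lemma 3, (11), and Lemma 1,

$$\int F_\delta\,d\mathrm N(0,\Gamma)=\int f\rho^2\,dx\le\frac1{J_n^2}\int fu_n^2\,dx=\frac1{J_n^2}\int F_\delta\,d\nu_n\le\frac{4\mathcal E(u_n)}{J_n^2}\le\frac{8J}{J_n^2}.$$

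The last expression tends to $4\kappa$. Sharpness is proved in the Appendix.

For (ii), $\Gamma$ is positive definite. Apply Lemma 3 with $\Gamma$ in place of $V$, and mark the resulting objects with tildes. Since $F_\delta\ge0$ and $\varphi_\Gamma\le\tilde u_n^2/\tilde J_n^2$, both parts of Lemma 1 give

$$\int F_\delta\varphi_\Gamma\,d\theta\le\frac{\mathcal I(\tilde u_n^2*\varphi_\Sigma)}{\tilde J_n^2}\le\frac{8\tilde J}{\tilde J_n^2}\longrightarrow4\tilde\kappa .$$

The $j$th eigenvalue of $D\Gamma^{-1}$ is at most $d_j/\gamma$, so $\tilde\kappa\le\kappa/\gamma$. ∎

Part (ii) deteriorates as the weight becomes concentrated, and some deterioration is unavoidable. If the unbiased estimate of the gain is allowed to take negative values, the gain can have peaks much narrower than the sampling distribution. Two quantities measure how narrow they can be:

$$\Lambda_1=\log\left(e+\frac{d_1}\kappa\right),\qquad \Lambda_2=\log\left(e+\frac{d_1d_2}{\kappa^2}\right).$$

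Fix any system of canonical coordinates. For $j=1,2$, define

$$\sigma_j^2=\min\left\{a'(\Gamma+\Lambda_j^{-1}I_p)a:\ e_j'a=1,\ e_i'a=0\text{ for }i<j\right\}. \tag{13}$$

This is the conditional variance of coordinate $j$ given the later coordinates, under $\mathrm N(0,\Gamma+\Lambda_j^{-1}I_p)$. It lies between $\Lambda_j^{-1}$ and $2$. If $\Gamma$ is diagonal in these coordinates, then $\sigma_j^2=\Gamma_{jj}+\Lambda_j^{-1}$.

**THEOREM 3.** *There are absolute constants $c,C>0$ such that, for every $p\ge3$, all positive definite $\Sigma$ and $W$, and every $\Gamma\succeq0$,*

$$c\,\frac{\kappa}{\sigma_1\sigma_2}\le G(\Gamma)\le C\,\frac{\kappa}{\sigma_1\sigma_2}. \tag{14}$$

*Moreover, a single minimax estimator $\delta$, depending on $\Sigma,W,\Gamma$, satisfies $\int F_\delta\,d\Pi\ge c\kappa/(\sigma_1\sigma_2)$ for every distribution $\Pi$ with $\int\theta\theta'\,d\Pi\preceq\Gamma$.*

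The proof is in the Appendix. The second assertion shows that the normal weight is least favorable, up to an absolute constant, among all weights with the same second moments.

**COROLLARY 1.** *The largest gain of a minimax estimator at a given point satisfies (3), where the $d_j$ are the eigenvalues of $W\Sigma$.*

**Proof.** When $\Gamma=0$, we have $\sigma_j^2=\Lambda_j^{-1}$. ∎

As $\epsilon\to0$, (12), Theorem 2, and Corollary 1 give

$$
\begin{aligned}
d&=(1,\epsilon,\epsilon):& G_U(0)&\asymp\sqrt\epsilon,& G(0)&\asymp\sqrt{\epsilon\log(1/\epsilon)},\\
d&=(1,1,\epsilon):& G_U(0)&\asymp\frac1{\log(1/\epsilon)},& G(0)&\asymp\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}.
\end{aligned}
$$

Requiring a nonnegative unbiased estimate of the gain can therefore cost an unbounded factor at a point. By Theorem 2, it costs at most a factor of eight when $\Gamma\succeq\Sigma$.

Theorem 3 also identifies when minimaxity is compatible with a fixed share of the Bayes gain.

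**COROLLARY 2.** *Let $\ell=\log(e+B/T)$. Then*

$$\frac TB\le\frac{G(\Gamma)}B\le C\,\frac{\log(e+\ell)}\ell .$$

*Hence, along any sequence of problems, $G/B$ is bounded away from zero if and only if $T/B$ is.*

**Proof.** The first inequality follows from $T\le\kappa\le G$.

If $T\le d_1$, then $B\le3d_1$, and raising $d_2$ to $d_1$ in Lemma 2 shows that $\kappa\le CB/\ell$. The same bound holds if $T>d_1$, since then $\ell\le2$. As $\Lambda_2\le2\Lambda_1$, Theorem 3 gives $G\le C\kappa\log(e+B/\kappa)$. The last expression is increasing in $\kappa$, so we may substitute the bound on $\kappa$. ∎

## 6. CONCLUSION

For a normal mean with known covariance and quadratic loss, the largest gain compatible with minimaxity is given, up to absolute constants, by (14). Its main ingredient is the capacity $\kappa$. The admissible estimator $\delta^*$ always attains at least a quarter of $G_U$, and at least an eighth of $G$ when $\Gamma\succeq\Sigma$. Because $\kappa\ge B-d_1-d_2$, its share of $G$ tends to one whenever $d_1/B\to0$.

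The constants in Theorem 3 have not been optimized. The estimator used for its lower bound oscillates and serves to establish the bound. For computation, $\delta^*$ is the natural choice.

## REFERENCES

Berger, J.O. (1976) Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Annals of Statistics* 4, 223–226.

Berger, J.O. (1982) Selecting a minimax estimator of a multivariate normal mean. *Annals of Statistics* 10, 81–92.

Bickel, P.J. (1983) Minimax estimation of the mean of a normal distribution subject to doing well at a point. In M.H. Rizvi, J.S. Rustagi, & D. Siegmund (eds.), *Recent Advances in Statistics*, pp. 511–528. Academic Press.

Blyth, C.R. (1951) On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22, 22–42.

Bock, M.E. (1975) Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics* 3, 209–218.

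Brown, L.D. (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42, 855–903.

Brown, L.D. (1975) Estimation with incompletely specified loss functions (the case of several location parameters). *Journal of the American Statistical Association* 70, 417–427.

Chen, S.-Y. (1988) Restricted risk Bayes estimation for the mean of the multivariate normal distribution. *Journal of Multivariate Analysis* 24, 207–217.

Efron, B. & C. Morris (1976) Families of minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics* 4, 11–21.

Fourdrinier, D., W.E. Strawderman, & M.T. Wells (1998) On the construction of Bayes minimax estimators. *Annals of Statistics* 26, 660–671.

Hansen, B.E. (2015) Shrinkage efficiency bounds. *Econometric Theory* 31, 860–879.

Hansen, B.E. (2016) Efficient shrinkage in parametric models. *Journal of Econometrics* 190, 115–132.

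Hodges, J.L. & E.L. Lehmann (1952) The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics* 23, 396–407.

Hudson, H.M. (1974) Empirical Bayes Estimation. Technical report no. 58, Department of Statistics, Stanford University.

Koenker, R. & J. Gu (2026) Robustifying Empirical Bayes. arXiv:2603.00704.

Magnus, J.R. (2002) Estimation of the mean of a univariate normal distribution with known variance. *Econometrics Journal* 5, 225–236.

Stein, C.M. (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Strawderman, W.E. (1971) Proper Bayes minimax estimators of the multivariate normal mean. *Annals of Mathematical Statistics* 42, 385–388.

Tan, Z. (2015) Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* 21, 574–603.

## APPENDIX

Throughout the Appendix, $S=d_2+T$.

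**Proof of Lemma 2.** The inequality $A(t)\ge e^{-tB/2}$ gives $\kappa\le B$. Lowering $d_1$ and $d_2$ to $d_3$ and using concavity of the logarithm gives $A(t)\le(1+td_3)^{-1-T/(2d_3)}$. The right side integrates to $2/T$, so $\kappa\ge T$.

If $T>d_1$, then $B\le3T$ and both sides of (7) are of order $T$. Suppose that $T\le d_1$, and put $s_1=\max(d_2,S/2)$ and $s_2=S-s_1$. Then

$$\prod_{j\ge2}(1+td_j)\ge(1+ts_1)(1+ts_2).$$

When $d_2\ge T$, this follows from $\prod_{j\ge3}(1+td_j)\ge1+tT$. Otherwise $d_j\le S/2$ for all $j\ge2$, and it follows from concavity. Splitting the integral at $1/s_1$ and $1/s_2$, we obtain

$$J\le\int_0^\infty\frac{dt}{\sqrt{td_1(1+ts_1)(1+ts_2)}}\le\frac{4+\log(s_1/s_2)}{\sqrt{d_1s_1}}\le C\,\frac{\log(e+d_2/T)}{\sqrt{d_1S}}.$$

Conversely, $S\le2d_1$ implies $1+td_1\le(2d_1/S)(1+tS)$. Therefore

$$J\ge\sqrt{\frac S{2d_1}}\int_0^{1/T}\frac{e^{-tT/2}}{1+tS}\,dt\ge c\,\frac{\log(e+d_2/T)}{\sqrt{d_1S}}.$$

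Together with $\kappa\ge T$, these bounds prove (7). ∎

**Proof of sharpness in Theorem 2(i).** If all $d_j$ are equal, then $G_U/\kappa\le B/\kappa=p/(p-2)$, which tends to one.

For the upper constant, take $d=(1,1,\epsilon)$ in canonical coordinates. By (12), $\kappa\log(1/\epsilon)\to2$ as $\epsilon\to0$. Fix $s>0$ and form the estimator (10) with $\operatorname{diag}(s,s,1)$ in place of $V$. By Lemma 3 and (9), its gain has a positive unbiased estimate $f$ satisfying

$$\frac4{f(x)}\le e^{(x_1^2+x_2^2)/(4s)}\int_0^\infty\frac{\exp\{x_3^2t\epsilon/(4+4t\epsilon)\}}{(1+t/s)\sqrt{1+t\epsilon}}\,dt .$$

Splitting at $t=1/\epsilon$ shows that the integral is $s\log(1/\epsilon)+O(1)$ for fixed $s$ and $x_3$. By Fatou's lemma, with $X\sim\mathrm N(0,I_3)$,

$$\liminf_{\epsilon\to0}G_U\log(1/\epsilon)\ge\frac4s\,\mathrm E\,e^{-(X_1^2+X_2^2)/(4s)}=\frac8{1+2s}.$$

Since $s$ is arbitrary, $G_U/\kappa\to4$. ∎

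The upper bound in Theorem 3 rests on the next lemma. It limits how much $G$ can fall when the weight is spread in one direction. The matrices $\Sigma$ and $W$ are held fixed.

**LEMMA A.1.**

*(i) For every minimax $\delta$ and every $\mu$, $\int F_\delta\,d\mathrm N(\mu,\Gamma)\le G(\Gamma)$. Consequently, $G(\tilde\Gamma)\le G(\Gamma)$ whenever $\tilde\Gamma\succeq\Gamma$.*

*(ii) Suppose that $\Lambda\ge1$, $\log(B/G(\Gamma))\le\alpha\Lambda$, and $ww'\preceq\Gamma+V/\Lambda$. Then, for all $r\ge0$,*

$$G(\Gamma)\le C_\alpha\sqrt{1+r^2}\;G(\Gamma+r^2ww'),$$

*where $C_\alpha$ depends only on $\alpha$.*

**Proof.** The estimator $\delta(X+\mu)-\mu$ is minimax, with gain $F_\delta(\theta+\mu)$. This proves the first claim of (i). Averaging over $\mu\sim\mathrm N(0,\tilde\Gamma-\Gamma)$ proves the second.

For (ii), use canonical coordinates and write $G=G(\Gamma)$. We first show that, for every unit vector $v$,

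$$G\le C_\alpha\,G(\Gamma+vv'/\Lambda). \tag{A.1}$$

Choose a minimax estimator $X-\Sigma h(X)$ with average gain at least $G/2$. Let $g(s)=\int F_h\,d\mathrm N(sv,\Gamma)$. By (i), $0\le g\le G$ on the real line. By (6),

$$g(s)=\int\left[2h'D(x-sv)-h'Dh\right]\varphi_I(x-sv)\,dx. \tag{A.2}$$

Put $Q(s)=\int h'Dh\,\varphi_I(x-sv)\,dx$, which is finite. The Cauchy–Schwarz inequality gives $0\le g\le2\sqrt{QB}-Q$, so $Q\le4B$.

For real $s$ and $b$, we have $|\varphi_I(x-(s+ib)v)|=e^{b^2/2}\varphi_I(x-sv)$. Also $v'Dv\le B$. Thus (A.2) defines an entire function, and

$$|g(s+ib)|\le(8+4|b|)\,Be^{b^2/2}.$$

On the lines $|b|=\sqrt\Lambda$, this is at most $Ge^{(\alpha+4)\Lambda}$. The three-lines theorem then gives

$$|g(s+ib)|\le G\exp\{(\alpha+4)\sqrt\Lambda\,|b|\},\qquad |b|\le\sqrt\Lambda .$$

Cauchy's estimate on discs of radius $\Lambda^{-1/2}$ yields $|g'(s)|\le e^{\alpha+4}\sqrt\Lambda\,G$. Since $g(0)\ge G/2$, it follows that $g(s)\ge G/4$ when $\sqrt\Lambda|s|\le e^{-\alpha-4}/4$. Averaging $g\ge0$ over $s\sim\mathrm N(0,1/\Lambda)$ proves (A.1).

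We may assume that $w\ne0$. Set

$$z=(\Gamma+I/\Lambda)^{-1}w,\qquad v=z/\|z\|,\qquad \tilde\Gamma=\Gamma+vv'/\Lambda .$$

Then $\tilde\Gamma z=w$, and the hypothesis on $w$ gives $z'\tilde\Gamma z=w'z\le1$. By the Cauchy–Schwarz inequality, $ww'\preceq\tilde\Gamma$.

As measures on the line, $\mathrm N(0,1)\le\sqrt{1+r^2}\,\mathrm N(0,1+r^2)$. Map both sides by $s\mapsto sw$ and convolve with $\mathrm N(0,\tilde\Gamma-ww')$. Because gains are nonnegative, we obtain

$$G(\tilde\Gamma)\le\sqrt{1+r^2}\,G(\tilde\Gamma+r^2ww')\le\sqrt{1+r^2}\,G(\Gamma+r^2ww').$$

Combining this with (A.1) proves (ii). ∎

**Proof of the upper bound in Theorem 3.** Use the canonical coordinates of (13). If $T>d_1$, then $G\le B\le3\kappa$, which suffices because $\sigma_1\sigma_2\le2$. Assume that $T\le d_1$, and put $L=\sqrt{2d_1/S}\ge1$.

*Step 1: the first coordinate.* We have $B/G(\Gamma)\le3d_1/\kappa$, so $\log(B/G(\Gamma))\le3\Lambda_1$. By (13), $w=\sigma_1e_1$ satisfies $ww'\preceq\Gamma+I/\Lambda_1$. Lemma A.1 with $r=L/\sigma_1$ gives

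$$G(\Gamma)\le\frac{CL}{\sigma_1}\,G(\Gamma_1),\qquad \Gamma_1=\Gamma+L^2e_1e_1'. \tag{A.3}$$

*Step 2: the second coordinate.* The eigenvalues belonging to $\Gamma_1$ are $d_1/(1+L^2),d_2,\dots,d_p$. Their sum $B_1$ is at most $3S/2$. By (2), their capacity is at least $\kappa/\sqrt{1+L^2}$. Lemma 2 implies $\sqrt{d_1T}\le C\kappa$. Theorem 1 therefore gives

$$\frac{B_1}{G(\Gamma_1)}\le\frac{3\sqrt{d_1S}}\kappa\le C\left(1+\frac{\sqrt{d_1d_2}}\kappa\right),$$

and so $\log(B_1/G(\Gamma_1))\le C\Lambda_2$.

Let $M=\Gamma+I/\Lambda_2$, so that $M\preceq2I$. For any vector $y$, (13) implies

$$\sigma_2^2y_2^2\le(y-y_1e_1)'M(y-y_1e_1)\le2y'My+4y_1^2 .$$

Hence $w=\sigma_2e_2/2$ satisfies

$$ww'\preceq M+e_1e_1'\preceq\Gamma_1+(\Sigma+\Gamma_1)/\Lambda_2 .$$

Applying Lemma A.1 at $\Gamma_1$ with $r=2/\sigma_2$ gives

$$G(\Gamma_1)\le\frac C{\sigma_2}\,G(\Gamma_2),\qquad \Gamma_2=\Gamma+L^2e_1e_1'+e_2e_2'. \tag{A.4}$$

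*Step 3: a two-dimensional bound.* Define $\tilde\rho_t$ and $\tilde A$ as in Section 3, but on $\mathbb R^2$, with $\operatorname{diag}(L^2,1)$ and $\tilde D=\operatorname{diag}(d_1,d_2)$ in place of $V$ and $D$. Set

$$v=\int_0^\infty e^{-tT/2}\tilde\rho_t\,dt,\qquad \tilde J=\int_0^\infty e^{-tT/2}\tilde A(t)\,dt .$$

Both $v$ and $\nabla v$ are square integrable. By (8) and (9), we have $v\ge\tilde J\tilde\rho_0$ and $-\Delta_{\tilde D}v+(T/2)v=\tilde\rho_0$. Writing $\tilde{\mathcal E}$ for the corresponding energy on $\mathbb R^2$,

$$\tilde{\mathcal E}(v)+\frac T2\int v^2=\int\tilde\rho_0v=\int_0^\infty e^{-tT/2}\tilde A(t/2)\,dt\le2\tilde J .$$

Place the measure with density $v^2$ on the plane spanned by $e_1$ and $e_2$, and let $\nu$ be its convolution with $\mathrm N(0,\Gamma)$. Then $\nu\ge\tilde J^2\,\mathrm N(0,\Gamma_2)$. Since $\Sigma+\Gamma=I$, the marginal density under $\nu$ is

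$$m(x)=(v^2*\varphi_{I_2})(x_1,x_2)\,\varphi_{I_{p-2}}(x_3,\dots,x_p).$$

By Lemma 1, $\mathcal I(m)\le4\tilde{\mathcal E}(v)+T\int v^2\le8\tilde J$, and hence $G(\Gamma_2)\le8/\tilde J$. Finally, $\tilde A(t)\ge(1+tS)^{-1}$. Integrating over $[0,1/T]$ gives

$$G(\Gamma_2)\le\frac{CS}{\log(e+d_2/T)}.$$

Since $LS=\sqrt{2d_1S}$, combining this with (A.3), (A.4), and (7) proves the upper bound. ∎

For the lower bound, we start from an estimator whose average gain can be controlled by second moments alone.

**LEMMA A.2.** *In canonical coordinates, there are a function $h_0$ of at most linear growth and a diagonal matrix $M$, with $0\preceq M\preceq I$ and $\operatorname{tr}M=3$, such that*

$$F_{h_0}(\theta)\ge c_1\kappa\,\mathrm E_\theta e^{-X'MX}\qquad\text{for all }\theta .$$

*Here $c_1\in(0,1]$ is an absolute constant.*

**Proof.** For $k=1,2,3$, let $\mathcal J_k$ be the set of indices congruent to $k$ modulo 3, and put

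$$b_k=\sum_{j\in\mathcal J_k}d_j,\qquad y_k=\frac1{b_k}\sum_{j\in\mathcal J_k}d_jx_j^2 .$$

Then $b_1\ge b_2\ge b_3$, with $b_1\ge d_1$, $S/3\le b_2\le S$, and $b_3\ge T/3$. By (7), $\kappa(b_1,b_2,b_3)\ge c\kappa$.

Consider the three-dimensional canonical problem with eigenvalues $b_k$. By (10), its function $h^*$ has components $r_k\beta_k(r_1^2,r_2^2,r_3^2)$. Here $\beta_k(y)$ is the mean of $(1+tb_k)^{-1}$ under the density in $t$ proportional to

$$\prod_{i=1}^3(1+tb_i)^{-1/2}\exp\left(-\frac{y_i}{4(1+tb_i)}\right).$$

The derivative $\partial_k\beta_k$ is $-1/4$ times a variance, so it is nonpositive.

Define $h_{0j}(x)=x_j\beta_k(y)$ for $j\in\mathcal J_k$. Then $h_0'Dh_0=\sum_kb_ky_k\beta_k^2$. Since $d_j\le b_k$ for $j\in\mathcal J_k$,

$$\operatorname{div}(Dh_0)=\sum_k\Big(b_k\beta_k+\frac{2\,\partial_k\beta_k}{b_k}\sum_{j\in\mathcal J_k}d_j^2x_j^2\Big)\ge\sum_kb_k\left(\beta_k+2y_k\partial_k\beta_k\right).$$

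Thus the unbiased estimate (5) for $h_0$ is at least that of the three-dimensional estimator, evaluated at $r_k=\sqrt{y_k}$. By Theorem 1 and (9), the latter is at least

$$2\kappa(b_1,b_2,b_3)\,e^{-(y_1+y_2+y_3)/4}.$$

Define $M$ by $x'Mx=y_1+y_2+y_3$. ∎

**Proof of the lower bound in Theorem 3.** Use the canonical coordinates of (13), so that $\Sigma\preceq I$. Let $\Pi$ be any distribution with $\int\theta\theta'\,d\Pi\preceq\Gamma$. Then $\mathrm E XX'\preceq I$ marginally. The construction below does not depend on $\Pi$.

With $h_0$ and $M$ from Lemma A.2, put

$$f_0(x)=c_1\kappa\exp(-x'Mx-x_1^2).$$

Then $F_{h_0}\ge\bar f_0$, and Jensen's inequality gives $\int\bar f_0\,d\Pi\ge c_1e^{-4}\kappa$. If $\kappa>d_1$, then $\Lambda_1,\Lambda_2<2$ and $\sigma_1\sigma_2\ge1/2$, so $h_0$ suffices.

Assume from now on that $\kappa\le d_1$. In this proof, set $L=\sqrt{d_1/d_2}$ if $\kappa^2\le d_1d_2$, and $L=1$ otherwise. Let $a_1$ and $a_2$ be the minimizing vectors in (13). They satisfy

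$$a_j'\Gamma a_j\le\sigma_j^2,\qquad \|a_j\|^2\le\Lambda_j\sigma_j^2. \tag{A.5}$$

*Step 1: smoothing.* Let $Z$ be standard normal on the plane spanned by $\Sigma a_1$ and $\Sigma a_2$. Let $U_1$ and $U_2$ have density $e^{-|s|}/2$. Take these variables independent of each other and of $X$. For $r\in\{1,L\}$, define

$$Y_r=Z+rU_1e_1+U_2e_2,\qquad h_r(x)=\mathrm E\,h_0(x-Y_r),\qquad f_r(x)=\mathrm E\,f_0(x-Y_r).$$

Then

$$F_{h_r}\ge\bar f_r,\qquad 0<f_r\le\kappa/r,\qquad |\partial_j\bar f_r|\le\bar f_r\quad(j=1,2). \tag{A.6}$$

The first inequality follows from concavity of the gain. The second holds because $\int f_0\,dx_1\le2\kappa$ and the density of $rU_1$ is at most $1/(2r)$. The third holds because the log densities of $rU_1$ and $U_2$ are 1-Lipschitz.

The matrix $M+e_1e_1'$ has trace 4 and norm at most 2. Also, $Y_1$ has mean zero and $\mathrm E\|Y_1\|^2=6$. Jensen's inequality therefore gives

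$$\int\bar f_1\,d\Pi\ge c_0\kappa,\qquad c_0=c_1e^{-16}. \tag{A.7}$$

Next, let $k(s)=\mathrm P(U_1\le s)-\mathrm P(LU_1\le s)$, and define

$$f_*(x)=\int k(s)\,\mathrm E\,f_0(x-Z-se_1-U_2e_2)\,ds .$$

Integration by parts gives

$$\partial_1\bar f_*=\bar f_1-\bar f_L. \tag{A.8}$$

Moreover, $|k(s)|\le e^{-|s|/L}/2$, which is $L$ times the density of $LU_1$.

*Step 2: multiplication by trigonometric polynomials.* Each $g\in\{f_1,f_L,f_*\}$ has the form $g(x)=\mathrm E\,g^\circ(x-Z)$ with $g^\circ$ bounded. The function $g^\sharp(x)=\mathrm E|g^\circ(x-Z)|$ is at most $f_1$, $f_L$, and $Lf_L$, respectively.

For real $\lambda$ in the span of $a_1$ and $a_2$,

$$e^{\lambda'\theta}\bar g(\theta)=\mathrm E_\theta\left[\exp\left(\lambda'X-\tfrac12\lambda'\Sigma\lambda+\lambda'\Sigma Z-\tfrac12\lambda'\Sigma^2\lambda\right)g^\circ(X-Z)\right].$$

Indeed, the exponential tilt shifts the means of both $X$ and $Z$ by $\Sigma\lambda$, and so leaves the law of $X-Z$ unchanged. Both sides are entire in $\lambda$. The identity therefore holds at $\lambda=i\xi$, where the exponential has modulus at most $e^{\|\xi\|^2}$.

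Let $P(\theta)=\sum_\xi c_\xi e^{i\xi'\theta}$ be a real-valued finite sum with frequencies in this span. Summing the identities, integrating out $Z$, and taking real parts produces a function $[Pg]$ of $x$ such that

$$\mathrm E_\theta[Pg](X)=P(\theta)\bar g(\theta),\qquad |[Pg]|\le g^\sharp\sum_\xi|c_\xi|e^{\|\xi\|^2}. \tag{A.9}$$

*Step 3: Fejér kernels.* For an integer $n\ge1$, let

$$K_n(s)=\sum_{|l|<n}\left(1-\frac{|l|}n\right)e^{ils}\ge0,\qquad \psi_n(s)=\int_0^s(K_n(t)-1)\,dt .$$

Both are trigonometric polynomials whose coefficients have absolute sum at most $n$. The function $\psi_n$ is odd and $2\pi$-periodic, and $\int_0^\pi K_n=\pi$, so $|\psi_n|\le\pi$. Also, $K_n(s)\ge n\cos1\ge n/2$ whenever $(n-1)|s|\le1$.

Fix an absolute constant $\eta\in(0,1/8]$ with $\eta^2\le c_0/4$. For $j=1,2$, set

$$n_j=\lceil\eta/\sigma_j\rceil,\qquad P_j(\theta)=K_{n_j}(a_j'\theta),\qquad \Psi_j(\theta)=\psi_{n_j}(a_j'\theta).$$

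The constraints in (13) give

$$\partial_1\Psi_1=P_1-1,\qquad \partial_1P_2=0,\qquad \partial_2\Psi_2=P_2-1. \tag{A.10}$$

By (A.5), every frequency $\xi$ of $P_j$ or $\Psi_j$ satisfies $\|\xi\|^2\le\eta^2\Lambda_j$. Put $H_j=n_je^{2\eta^2\Lambda_j}$. The sum in (A.9) is then at most $H_2$ for $P_2$ and $\Psi_2$, and at most $H_1H_2$ for $\Psi_1P_2$.

Since $n_j\le1+\sqrt{\Lambda_j}$, we have $H_j^2\le Ce^{\Lambda_j/8}$. Using $\Lambda_2\le2\Lambda_1$ and $\kappa\le d_1$, we obtain

$$H_1^2H_2^2\le\frac{Cd_1}\kappa,\qquad\text{and}\qquad H_2^2\le\frac{C\sqrt{d_1d_2}}\kappa\quad\text{if }\kappa^2\le d_1d_2. \tag{A.11}$$

*Step 4: the estimator.* Define the bounded vector field $q=(q_1,q_2,0,\dots,0)'$ by

$$q_1=[\Psi_1P_2f_1]+5[P_2f_*],\qquad q_2=5[\Psi_2f_L].$$

From (A.8)–(A.10), followed by (A.6) and $|\Psi_j|\le\pi$,

$$
\begin{aligned}
\operatorname{div}\bar q&=P_1P_2\bar f_1+P_2\left(4\bar f_1+\Psi_1\partial_1\bar f_1\right)-5\bar f_L+5\Psi_2\partial_2\bar f_L\\
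&\ge P_1P_2\bar f_1-25\bar f_L .
\end{aligned}
\tag{A.12}
$$

If $\kappa^2\le d_1d_2$, then (A.6), (A.9), and (A.11) give

$$q'D^{-1}q\le C\,\frac{H_1^2H_2^2\kappa}{d_1}\,f_1+CH_2^2\kappa\left(\frac L{d_1}+\frac1{Ld_2}\right)f_L\le C_1(f_1+f_L), \tag{A.13}$$

where $C_1$ is absolute. If $\kappa^2>d_1d_2$, then $L=1$ and $\sigma_2^2>1/2$. In that case $f_*=0$, $n_2=1$, and $\Psi_2=0$. Only the first term in (A.13) is then present, and the final bound still holds.

Choose an absolute constant $\tau>0$ with $50\tau+C_1\tau^2\le1$, and set

$$h=\tfrac13\left(h_1+h_L+\tau D^{-1}q\right).$$

By concavity of the gain, (4), (A.6), (A.12), and (A.13),

$$3F_h\ge\bar f_1+\bar f_L+2\tau\operatorname{div}\bar q-C_1\tau^2(\bar f_1+\bar f_L)\ge2\tau P_1P_2\bar f_1\ge0 .$$

Thus $X-\Sigma h(X)$ is minimax.

*Step 5: its average gain.* By (A.5) and Markov's inequality, the event $(n_j-1)|a_j'\theta|>1$ has $\Pi$-probability at most $\eta^2$ for each $j$. Outside these two events, $P_1P_2\ge n_1n_2/4$. Since $\bar f_1\le\kappa$, (A.7) gives

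$$\int F_h\,d\Pi\ge\frac{2\tau}3\cdot\frac{n_1n_2}4\,(c_0-2\eta^2)\,\kappa\ge\frac{\tau\eta^2c_0}{12}\cdot\frac\kappa{\sigma_1\sigma_2}.$$

This proves the second assertion of Theorem 3. Taking $\Pi=\mathrm N(0,\Gamma)$ gives the lower bound in (14). ∎
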